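\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RT}{\mathrm{RT}}
\newcommand{\ER}{\mathrm{ER}}

\newtheorem{theorem}{Theorem}
\newtheorem{ext}[theorem]{Extension}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{The set-size laws of optimal visual search}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Finding an object takes longer in a crowded scene. How much longer must it take, and how does the answer depend on the clutter? We study an ideal observer that views $M$ items in parallel through Gaussian noise and decides whether one of them is a known target. Distractors are drawn independently from an arbitrary distribution of $d$-dimensional features with no atom at the target. We show that at a small error rate $\eps$, the least time needed to find the target is the time at which the mean evidence from a single target item reaches $\log(M/\eps)$. This holds up to a factor $1\pm\delta$ in time and an additive constant in evidence that depends only on $\delta$. As $\eps\to0$, a race of non-communicating detectors matches every strategy to first order, uniformly in $M$, $d$ and the distribution. To first order, this race needs at most twice that strategy's target-present time to report absence, and the factor two is sharp. At a fixed error rate we classify all set-size laws: up to constant factors in time and in $M$, they are exactly the increasing convex functions of $\log M$. If the distractors have a density that is continuous and positive at the target, the optimal response time is asymptotic to a constant times $M^{2/d}$. With two features it is therefore linear in $M$, although the observer has no capacity limit.

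\section*{Introduction}

The standard measurement in visual search is the growth of response time (RT) with the number of items on display, the set-size. Slow growth is usually read as parallel processing. Linear growth, with target-absent trials about twice as slow as target-present trials, is the classical mark of serial inspection~\cite{treisman}, although parallel models of limited capacity can mimic it~\cite{townsend}. The growth also steepens when distractors resemble the target and differ from one another~\cite{duncan}. To interpret such data one needs to know how much slowing is forced by the stimulus. That is, one needs the set-size law of the ideal observer, which has the lowest mean RT at a given error rate (ER).

Two lines of work bear on this question. The first studies ideal observers with a fixed display time~\cite{palmer,ma}. It accommodates heterogeneous distractors but does not predict RT. The second studies sequential tests. Very precise approximations to the optimum are known as ER tends to zero, for a fixed number of hypotheses or data streams that are separated from one another~\cite{lorden,fellouris,liusong}. Unseparated hypotheses have been treated for a single stream~\cite{lai}, and a growing number of streams for change detection~\cite{chan}. Chen and Perona~\cite{chenperona} brought the two lines together. They derived the likelihood ratio for heterogeneous search, solved the stopping problem numerically for two items of known appearance, and conjectured a solution for more. They left open how to extend the ideal observer to larger and more heterogeneous displays.

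Heterogeneity matters most when the display is large. The more distractors are drawn, the closer the nearest one may come to the target, so the two hypotheses need not stay separated. We solve this problem for Gaussian input, a known target and independent distractors, in three steps. First, we bound the optimal target-present and target-absent RT from both sides by quantities that involve only one item (Theorem~\ref{thm:law}). Second, we show that at low ER the locations need not communicate: a race of local detectors is optimal to first order (Theorem~\ref{thm:race}). Last, we determine which set-size laws can occur up to constants, and we obtain exact asymptotics in the logarithmic case and in the case of a continuous density (Theorems~\ref{thm:class} and~\ref{thm:limit}).

The main difference from the sequential analyses above is uniformity. The constants in Theorems~\ref{thm:law} and~\ref{thm:race} do not depend on the set-size, the number of features or the distractor distribution, and no gap between target and distractors is assumed. Uniformity comes from two Gaussian inequalities, reverse hypercontractivity~\cite{borell82} and isoperimetry~\cite{borell75,sudakov}. Using such inequalities to trade one kind of error for another is an idea from information theory, due to Ahlswede, G\'acs and K\"orner~\cite{agk} and, for reverse hypercontractivity, to Liu, van Handel and Verd\'u~\cite{lhv}. Here they compare the evidence available at two viewing times.

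\section*{Results}

\subsection*{Optimal evidence accumulation}

\subsubsection*{Review of search with independent distractors}
The display contains $M$ items. Item $l$ has a feature vector $\theta_l\in\mathbb R^d$, such as its orientation and color, and the observer receives
\[
X_l(t)=\theta_l\,t+W_l(t),
\]
where the $W_l$ are independent standard Brownian motions in $\mathbb R^d$. We place the target at the origin of feature space. On target-absent trials, whose law is $P_0$, the features are drawn independently from the \emph{distractor mixture} $\phi$. On target-present trials, whose law is $P_1$, one uniformly chosen item is replaced by the target. The observer knows $\phi$. Our only standing assumption is $\phi(\{0\})=0$.

Write $Q$ for the law of the input from one target, and $P$ for the law of the input from one random distractor. The local and global log likelihood ratios are~\cite{ma,chenperona}
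\begin{align}
Z_l(t)&=-\log\int \exp\Big(\theta\cdot X_l(t)-\tfrac12|\theta|^2t\Big)\,\phi(d\theta),&
S(t)&=\log\frac1M\sum_{l=1}^Me^{Z_l(t)}. \label{eq:llr}
\end{align}
Thus $e^{Z}=dQ/dP$ and $e^S=dP_1/dP_0$ on the observations up to time $t$.

A \emph{strategy} consists of a finite stopping time $\tau$ and a decision $D\in\{0,1\}$, both possibly randomized. It has false alarm rate $\alpha=P_0(D=1)$, miss rate $\beta=P_1(D=0)$, and mean response times $\RT_0=\ex_0\tau$ and $\RT_1=\ex_1\tau$, which we take to be finite. We set
\[
\ER=\frac{\alpha+\beta}2,\qquad \RT=\frac{\RT_0+\RT_1}2,\qquad \RT^*(M,\eps)=\inf\{\RT:\ER\le\eps\}.
\]
The function $\RT^*$ is the speed versus accuracy trade-off of the ideal observer.

\subsubsection*{Evidence from a single item}
Two single-item quantities will describe this trade-off. The first is the mean evidence produced by a target, together with its inverse:
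\begin{equation}
K(t)=\ex_Q Z(t),\qquad T(N)=\inf\{t\ge0:K(t)\ge\log N\}. \label{eq:T}
\end{equation}
The function $K$ has a geometric meaning. Let
\[
\Lambda(t)=-\log\int e^{-t|\theta|^2/2}\,\phi(d\theta),
\]
so that $e^{-\Lambda(t)}$ is a soft count of the fraction of distractors still confusable with the target at time $t$. For $0<\gamma\le1$ we have (Methods~\ref{me:gauss})
\begin{equation}
\Lambda\big((1-\gamma)t\big)-\frac d{2\gamma}\ \le\ K(t)\ \le\ \Lambda\big((1+\gamma)t\big)+\frac d{2\gamma}. \label{eq:sandwich}
\end{equation}

The second quantity is the operating characteristic of one item. Consider randomized tests that view an item for time $t$ and then pass or reject it. Define
\begin{equation}
a(t,\beta)=\min\{P(\text{pass}):Q(\text{reject})\le\beta\},\qquad
B(u)=\int_0^u\Big[1-\big(1-a(t,\eps)\big)^M\Big]dt. \label{eq:B}
\end{equation}
If each distractor survived until time $t$ with probability $a(t,\eps)$, then $B(u)$ would be the mean lifetime of the last of $M$ distractors, capped at $u$. In particular $B(u)\le u$.

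\subsection*{Optimal decision strategy}

\subsubsection*{The trade-off at every set-size}
We call a strategy a \emph{race} if each location runs an independent copy of one local rule, which watches only its own input and eventually accepts or rejects its item. The race reports target-present at the first acceptance, and target-absent once all $M$ items are rejected. The local rule may be randomized, and its design may depend on $M$, $\eps$ and $\phi$.

\begin{theorem}[Speed versus accuracy]\label{thm:law}
For every $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$, such that the following holds for all $M$, $d$, $\phi$ and $0<\eps\le1/C$. Put
\[
T_-=T\Big(\frac{M}{C\eps}\Big),\qquad T_+=T\Big(\frac{CM}{\eps}\Big).
\]
\begin{enumerate}
\item[(a)] Every strategy with $\ER\le\eps$ has
\[
\RT_1\ge(1-\delta)\,T_-,\qquad \RT_0\ge B(2T_+)-\delta\,T_+.
\]
\item[(b)] An explicit race with $\ER\le\eps$ has
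\[
\RT_1\le(1+\delta)\,T_+,\qquad \RT_0\le B(2T_+)+\delta\,T_+.
\]
\end{enumerate}
\end{theorem}

The race in (b) cuts each input into windows slightly longer than $T_+$. It accepts an item once nearly all windows so far have produced evidence $\log(M/\eps)$, which for a target usually happens in the first window. It rejects an item whose evidence is too low at one of a bounded number of checkpoints, or which is still unaccepted at a deadline.

\subsubsection*{Races are optimal to first order}
The constant $C$ is harmless when $T$ grows slowly, but it matters when $T$ grows like a power. The next result compares strategies directly and loses no such constant.

\begin{theorem}[Reduction to one item]\label{thm:race}
For every $\delta\in(0,1)$ there is an $\eps_0>0$, depending only on $\delta$, with the following property. For all $M$, $d$, $\phi$ and every strategy with $\ER\le\eps\le\eps_0$, there is a race with
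\begin{equation}
\ER'\le(1+\delta)\eps,\qquad \RT_1'\le(1+\delta)\RT_1,\qquad \RT_0'\le\min\{\RT_0,\,2\RT_1\}+\delta\,\RT_1. \label{eq:race}
\end{equation}
The factor $2$ cannot be lowered. Moreover, whenever $M'/\eps'=M/\eps$ and $\eps'\le\eps_0$, there is a race for $M'$ items with $\ER'\le(1+\delta)\eps'$ and $\RT_1'\le(1+\delta)\RT_1$.
\end{theorem}

In particular, consider the risk $\ER+C_{\rm time}\RT$ of~\cite{chenperona}. The ratio of the lowest risk of a race to the lowest risk of any strategy tends to one as the latter risk tends to zero, uniformly in all parameters. The last statement of the theorem says that, on target-present trials, doubling the set-size costs the same as halving the error rate.

\subsubsection*{Search with unknown target or distractor mixture}
In the model of~\cite{chenperona} the target and the mixture may both change from trial to trial, as with tied distractors. The hardest combination then sets the time scale.

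\begin{ext}\label{ext:finite}
Suppose that the target feature and the mixture are drawn independently from finite lists, that each pair has probability at least $\pi>0$, and that no mixture has an atom at a possible target. Let $T^{\max}$ be the maximum of the functions $T$ over all pairs. There is a $C$, depending only on $\pi$, such that for all $M$ and $0<\eps\le1/C$,
\[
C^{-1}\,T^{\max}\Big(\frac M{C\eps}\Big)\le\RT^*(M,\eps)\le C\,T^{\max}\Big(\frac{CM}\eps\Big).
\]
\end{ext}

\subsection*{Set-size laws}
We return to one known target and one mixture, hold the error rate fixed, and let $M$ grow. Call $f$ \emph{comparable} to $g$ if $g(M/C)/C\le f(M)\le Cg(CM)$ for some $C$ and all large $M$. Let $\mathcal H$ be the class of convex, strictly increasing functions $h$ on $[0,\infty)$ with $h(0)=0$.

\begin{theorem}[Classification]\label{thm:class}
Fix $\eps\in(0,1/2)$.
\begin{enumerate}
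\item[(a)] For every $\delta\in(0,1)$ there is a $C$, depending only on $\delta$ and $\eps$, such that for all $M$, $d$ and $\phi$,
\[
(1-\delta)\,T(M/C)\le\frac{\RT^*(M,\eps)}{1-2\eps}\le(1+\delta)\,T(CM).
\]
\item[(b)] For every $d$ and $\phi$, the function $\RT^*(M,\eps)$ is comparable to $h(\log M)$ for some $h\in\mathcal H$. Conversely, every $h\in\mathcal H$ arises in this way, already with $d=1$.
\end{enumerate}
\end{theorem}

Logarithmic growth is thus the slowest possible, and there is no fastest. In the two most natural situations the law is asymptotically exact.

\begin{theorem}[Exact laws]\label{thm:limit}
Fix $d$, $\phi$ and $\eps\in(0,1/2)$, and let $M\to\infty$.
\begin{enumerate}
\item[(a)] If $T(2N)/T(N)\to1$ as $N\to\infty$, then $\RT^*(M,\eps)\sim(1-2\eps)T(M)$. In particular, if the target lies at distance $\Delta>0$ from the support of $\phi$, then
\[
\RT^*(M,\eps)\sim(1-2\eps)\,\frac{2\log M}{\Delta^2}.
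\]
\item[(b)] If $\phi$ has a density that is continuous at the target, with value $\phi_0>0$ there, then
\[
\RT^*(M,\eps)\sim\kappa_d(\eps)\,(\phi_0M)^{2/d}.
\]
The constant $\kappa_d(\eps)\in(0,\infty)$ does not depend on $\phi$. For fixed $d$ it is of order $\eps^{-2/d}$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

In case (a) the information arrives abruptly, and mixing an immediate guess with a fixed viewing time is asymptotically optimal. In case (b) the difficulty comes from the few distractors within distance about $M^{-1/d}$ of the target. After rescaling they form a Poisson process, and $\kappa_d(\eps)$ is the time needed to decide whether a point has been added to it at the origin (Methods~\ref{me:poisson}).

\subsection*{Optimality analysis of current search models}

{\bf Is Hardmax sub-optimal?} The Hardmax strategy of~\cite{chenperona} is a race with constant thresholds taken from visual discrimination, and it performed poorly in the simulations there. Theorem~\ref{thm:race} shows that, in our setting and at low ER, any first-order loss of a race can be removed by changing its local rule. Pooling evidence across locations brings no first-order gain.

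{\bf Does linear growth imply limited capacity?} It does not. With $d=2$, Theorem~\ref{thm:limit}(b) gives a linear law whose slope is proportional to the density of distractors at the target. A parallel model with a fixed distribution of finishing times cannot do this, since the mean of the maximum of $M$ independent copies of an integrable time is $o(M)$. The ideal observer behaves differently because it must examine each item more closely as $M$ grows.

{\bf How much slower is target-absent search?} Consider homogeneous distractors at distance $\Delta$. As $\eps\to0$, uniformly in $M$, Theorem~\ref{thm:law} gives the simultaneously attainable minima
\begin{equation}
\RT_1\sim\frac2{\Delta^2}\Big(\log M+\log\frac1\eps\Big),\qquad
\RT_0\sim\frac2{\Delta^2}\Big(\sqrt{\log M}+\sqrt{\log\tfrac1\eps}\Big)^2. \label{eq:homo}
\end{equation}
Their ratio reaches two when $M=1/\eps$. Heterogeneous distractors whose set-size law satisfies a doubling condition cannot raise it further.

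\begin{cor}\label{cor:ratio}
Fix $\phi$ with $\sup_{N\ge2}T(2N)/T(N)<\infty$. Let $\eps\to0$, with $M$ varying arbitrarily, and consider strategies with $\ER\le\eps$ and $\RT\le(1+o(1))\RT^*(M,\eps)$. Then $\limsup \RT_0/\RT_1\le2$. If $T(N)$ is of order $N^\nu$ for some $\nu>0$, then $\RT_0/\RT_1\to0$.
\end{cor}

Each of the two classical marks of serial search, linear growth and a two-to-one ratio, can therefore be produced by a parallel ideal observer. At low ER, and in the present model, they cannot be produced together.

\section*{Discussion}
For a known target among independent distractors in Gaussian noise, the ideal observer is governed by the evidence from one item. The target is found at about the time its mean evidence reaches $\log(M/\eps)$. At low ER its absence can be established in at most about twice that time, and independent local detectors achieve both. The set-size law reflects how much distractor probability lies near the target.

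The results suggest two experiments. One can fill the gap in feature space between target and distractors, which should turn a logarithmic law into a power law. One can also vary set-size and required accuracy together, since an ideal target-present RT depends on them essentially through $M/\eps$.

Several questions remain open. First, we have not found the exactly optimal decision surfaces, and our results neither prove nor refute the conjecture of~\cite{chenperona}. Second, $\kappa_d(\eps)$ is the limit of values of stopping problems for which we know no closed form. Third, we have not optimized $C$ and $\eps_0$, so the accuracy of the approximations at laboratory error rates must be assessed numerically. Last, a continuum of possible targets, location-dependent noise and spiking input lie outside our analysis.

\section{Methods}
Unless stated otherwise, $\gamma\in(0,1/10]$ is a parameter that is finally chosen small in terms of $\delta$. Constants in $O(\cdot)$ are absolute, and ``$\eps$ small'' means smaller than a positive number depending only on $\gamma$. We write $\Phi$ for the standard normal distribution function, and
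\[
x_l(t)=e^{Z_l(t)}/M,\qquad A(t)=1-\big(1-a(t,\eps)\big)^M.
\]

\subsection{Gaussian input}\label{me:gauss}
Under $Q$ we may write $X(t)=\sqrt t\,G$ with $G$ standard Gaussian. For $0<\gamma\le1$, the inequality $|\theta\cdot X(t)|\le\gamma t|\theta|^2/2+|G|^2/(2\gamma)$ gives
\[
\Lambda((1-\gamma)t)-\frac{|G|^2}{2\gamma}\le Z(t)\le\Lambda((1+\gamma)t)+\frac{|G|^2}{2\gamma}.
\]
Taking means proves~\eqref{eq:sandwich}. By dominated convergence $K$ is continuous, with $K(0)=0$. Since $\phi(\{0\})=0$, both $\Lambda$ and $K$ tend to infinity. Hence $T$ is finite and $K(T(N))=\log N$ for $N\ge1$. For $N\le1$ we have $T(N)=0$.

We use two published results. Write $\|Y\|_r=(\ex Y^r)^{1/r}$ and $\|Y\|_0=\exp\ex\log Y$.
\begin{itemize}
\item \emph{Reverse hypercontractivity}~\cite{borell82}. Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, where $\rho\ge0$. If $f>0$, $q<r<1$ and $\rho^2\le(1-r)/(1-q)$, then $\|\ex[f(G)\mid G']\|_q\ge\|f(G)\|_r$.
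\item \emph{Isoperimetry}~\cite{borell75,sudakov}. If a Borel set has standard Gaussian measure $\Phi(z)$, then its $\rho$-neighborhood has measure at least $\Phi(z+\rho)$.
\end{itemize}

\begin{lemma}\label{lem:moment}
For $t\ge0$ and $p>-1$,
\begin{equation}
\ex_Q\exp\Big\{pZ\Big(\frac t{1+p}\Big)\Big\}\le e^{pK(t)}. \label{eq:moment}
\end{equation}
Consequently, for $N,u\ge1$ and $\eps\in(0,1)$,
\begin{align}
Q\Big(\sup_{s\le T(N)/(1+\gamma)}Z(s)\ge\log(uN)\Big)&\le u^{-\gamma},\label{eq:early}\\
Q\Big(Z\big((1+\gamma)T(N)\big)\le\log(N/u)\Big)&\le u^{-\gamma/2},\label{eq:late}\\
a\big(3T(N),\eps\big)&\le\eps^{-1/2}/N.\label{eq:roc}
\end{align}
\end{lemma}

\begin{proof}
The process $L=e^{-Z}$ is a $Q$-martingale, and $L(t)$ is a function of $X(t)$. For $0<s<s'$, the vectors $X(s)/\sqrt s$ and $X(s')/\sqrt{s'}$ have squared correlation $s/s'$. Hence $\|L(s)\|_q\ge\|L(s')\|_r$ whenever $q<r<1$ and $s/s'=(1-r)/(1-q)$. Also $\|L(t)\|_0=e^{-K(t)}$. For $p>0$ take $s'=t$, $r=0$, $q=-p$. For $p<0$ take $s=t$, $q=0$, $r=-p$. Both choices give~\eqref{eq:moment}, which is trivial if $p=0$ or $t=0$.

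Now put $t=T(N)$. Doob's inequality for the submartingale $L^{-\gamma}$ gives~\eqref{eq:early}. Markov's inequality with $p=-\gamma/(1+\gamma)$ gives~\eqref{eq:late}. With $p=-2/3$ we get $\ex_QL(3t)^{2/3}\le N^{-2/3}$. The test that passes when $L(3t)\le b=\eps^{-3/2}/N$ therefore rejects a target with probability at most $\eps$. It passes a distractor with probability $\ex_Q[L(3t);L(3t)\le b]\le b^{1/3}N^{-2/3}=\eps^{-1/2}/N$.
\end{proof}

The next lemma converts extra viewing time into a lower miss rate. Its second part is the source of the factor two.

\begin{lemma}\label{lem:exchange}
Let $c\ge1$. If $\eps$ is small enough in terms of $\gamma$ and $c$, then for all $t>0$,
\begin{align}
a\big((1+\gamma)t,\eps/c\big)&\le(1+\gamma)\,a(t,c\eps),\label{eq:ex1}\\
a\big((2+\gamma)t,\eps/c\big)&\le\eps^{\gamma/3-1}\,a(t,1-\gamma).\label{eq:ex2}
\end{align}
\end{lemma}

\begin{proof}
By the Neyman--Pearson lemma, an optimal test on the right side passes with a probability $f(X(t))$. Let $s>t$. Given $X(s)=\sqrt s\,y$, the vector $X(t)$ is Gaussian with mean $ty/\sqrt s$ and covariance $t(s-t)I/s$, whatever the feature of the item. Let $F(y)$ be the mean of $f$ under this law. Then $F=F(X(s)/\sqrt s)$ has the same mean as $f$ under both $P$ and $Q$. We may assume $0<F<1$ everywhere. Otherwise $f=0$ almost everywhere, which the miss constraint excludes, or $f=1$ almost everywhere, in which case the claims are trivial.

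Put $k=\sqrt{(s-t)/t}$. Moving $y$ by a distance $\rho$ moves the conditional mean by $\rho/k$ standard deviations. By the Neyman--Pearson lemma for two shifted Gaussians, $\Phi^{-1}(F)$ is therefore $(1/k)$-Lipschitz, a fact familiar from~\cite{bakry}. Isoperimetry now gives, for $0<b<b'<1$,
\begin{equation}
\Phi^{-1}\big(Q(F<b)\big)\le\Phi^{-1}\big(Q(F<b')\big)-k\big(\Phi^{-1}(b')-\Phi^{-1}(b)\big). \label{eq:iso}
\end{equation}
At time $s$ we use the test that passes when $F\ge b$. By Markov's inequality it passes a distractor with probability at most $\ex_Pf/b$. It remains to check that $Q(F<b)=o(\eps)$.

For~\eqref{eq:ex1} take $s=(1+\gamma)t$, $b=1/(1+\gamma)$ and $b'=(1+b)/2$. Then $Q(F<b')\le c\eps/(1-b')$. The term subtracted in~\eqref{eq:iso} is a positive number $\rho$ depending only on $\gamma$, and $\Phi(z-\rho)/\Phi(z)\to0$ as $z\to-\infty$. So $Q(F<b)=o(\eps)$.

For~\eqref{eq:ex2} take $s=(2+\gamma)t$, $b=\eps^{1-\gamma/3}$ and $b'=\gamma/2$. Since $\ex_QF\ge\gamma$, we have $Q(F<b')\le1-\gamma/2$. The right side of~\eqref{eq:iso} is at most $\sqrt{1+\gamma}\,\Phi^{-1}(b)$ plus a number depending only on $\gamma$. Hence $Q(F<b)\le\eps^{(1+\gamma)(1-\gamma/3)+o(1)}=o(\eps)$.
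\end{proof}

The function $a\mapsto1-(1-a)_+^M$ is concave and nondecreasing, and it vanishes at zero. Multiplying $a$ by $1+\gamma$, as in~\eqref{eq:ex1}, therefore multiplies it by at most $1+\gamma$.

\subsection{From a search strategy to a single item}
A \emph{probe} is a randomized rule that watches one item until a stopping time $\sigma$ and then either confirms it or fails to do so.

\begin{lemma}\label{lem:probe}
Given a strategy with $\ER\le\eps\le1$ and false alarm rate $\alpha$, there is a probe with
\[
\ex_Q\sigma=\RT_1,\qquad P(\text{confirm})\le\alpha/M,\qquad Q(\text{fail})\le7\sqrt\eps.
\]
\end{lemma}

\begin{proof}
Place the item at a uniformly random location $J$, simulate $M-1$ distractors, and run the strategy. Confirm if $D=1$ and $Z_J(\tau)>Z_l(\tau)$ for all $l\ne J$.

If the item is a distractor, the display has law $P_0$ and is independent of $J$. So the probe confirms with probability at most $\alpha/M$.

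If the item is a target, the display has law $P_1$, and $\ex_Q\sigma=\RT_1$. Given $J$, the sum $\sum_{l\ne J}x_l(t)$ is a nonnegative martingale starting below one. It ever exceeds $\eps^{-1/2}$ with probability at most $\sqrt\eps$. Outside this event, a failure requires either $D=0$, or both $D=1$ and $e^{S(\tau)}\le2\eps^{-1/2}$. The first has probability $\beta\le2\eps$. By a change of measure, the second has probability at most $2\eps^{-1/2}\alpha\le4\sqrt\eps$.
\end{proof}

\begin{lemma}\label{lem:absent}
For $\eps$ small, every strategy with $\ER\le\eps$ satisfies $B(u)\le\RT_0+4\gamma u$ for all $u\ge0$.
\end{lemma}

\begin{proof}
We show that for every $s>0$,
\begin{equation}
A\big((1+\gamma)s\big)\le P_0(\tau>s)+3\gamma. \label{eq:survival}
\end{equation}
Put $b=2\eps/\gamma$ and $q=P_0(e^{S(s)}\le b)$. The event $E=\{\tau\le s,D=0\}$ satisfies $\ex_0[e^{S(s)};E]=P_1(E)\le2\eps$. Hence
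\[
q\ge P_0(E)-\gamma\ge P_0(\tau\le s)-2\eps-\gamma.
\]
If $q<\gamma$, the right side of~\eqref{eq:survival} is at least one. So assume $q\ge\gamma$.

Let $y_l=x_l(s)\mathbf 1\{x_l(s)\le b\}$ and $\mu=\ex_0\sum_ly_l$. By a change of measure, $\mu=Q(x(s)\le b)$. Using independence and $e^{-v}\le1-v/2$ on $[0,1]$,
\[
\gamma\le P_0\Big(\sum_ly_l\le b\Big)\le e\prod_l\ex_0e^{-y_l/b}\le e^{1-\mu/(2b)}.
\]
Thus $\mu\le c\eps$ with $c=4(1+\log(1/\gamma))/\gamma$. The single-item test that rejects when $x(s)\le b$ has miss rate $\mu$, and it rejects all $M$ distractors with probability at least $q$. Therefore $1-(1-a(s,c\eps))^M\le1-q$. By~\eqref{eq:ex1}, $A((1+\gamma)s)\le(1+\gamma)(1-q)\le1-q+\gamma$, which proves~\eqref{eq:survival}.

Finally, $B(u)=(1+\gamma)\int_0^{u/(1+\gamma)}A((1+\gamma)s)\,ds$, and $(1+\gamma)A\le A+\gamma$.
\end{proof}

\subsection{From a single item to a race}

\begin{lemma}\label{lem:build}
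Let $\eps$ be small and $\alpha\le2\eps$. Suppose a probe has
\[
\ex_Q\sigma=t\in(0,\infty),\qquad P(\text{confirm})\le\alpha/M,\qquad Q(\text{fail})\le\gamma^2/2.
\]
Then there is a local rule with the following properties.
\begin{enumerate}
\item[(i)] It accepts a distractor with probability at most $\alpha/((1-\gamma)M)$, and rejects a target with probability at most $2\gamma\eps$.
\item[(ii)] It always ends by time $c_\gamma t\log(1/\eps)$, where $c_\gamma$ depends only on $\gamma$. On a target its mean duration is at most $t/(1-\gamma)$.
\item[(iii)] The resulting race has
\[
\ER\le\frac{\alpha}{2(1-\gamma)}+\gamma\eps,\qquad\RT_1\le(1+O(\gamma))t,\qquad\RT_0\le B(2t)+O(\gamma)t.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Cut the probe off at time $2t/\gamma^2$ and count a cut-off as a failure. It now fails on a target with probability at most $\gamma^2$. Run it repeatedly on the successive increments of the input, with fresh internal randomness. Given the feature $\theta$, the rounds are independent and identically distributed. Put
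\[
n_0=\big\lceil\gamma^{-2}\log(1/(\gamma\eps))\big\rceil,\qquad m=\lceil3/\gamma\rceil,\qquad\beta'=\gamma\eps/m.
\]
The local rule acts on whichever of the following comes first.
\begin{itemize}
\item Accept at the end of a round if the fraction of confirmations so far is at least $1-\gamma$.
\item Reject if $n_0$ rounds end without acceptance.
\item At each time $s_j=j\gamma t$, $1\le j\le m$, apply the test that attains $a(s_j,\beta')$, and reject if it rejects.
\end{itemize}

\emph{Errors.} Let $p(\theta)$ be the probability that one round confirms. Then $\int p\,d\phi\le\alpha/M$. Sample means form a reverse martingale, so by the maximal inequality the fraction of confirmations ever reaches $1-\gamma$ with probability at most $p(\theta)/(1-\gamma)$. Integrating over $\theta$ gives the first claim of (i). By Hoeffding's inequality, a target is unaccepted after $n_0$ rounds with probability at most $\exp(-2n_0(\gamma-\gamma^2)^2)\le\gamma\eps$. The checkpoints add at most $m\beta'=\gamma\eps$. This proves (i), and a union bound gives the bound on ER.

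\emph{Time on a target.} The rule ends by time $2n_0t/\gamma^2$, which gives the deadline in (ii). Let $V_n$ be $\gamma n$ minus the number of failures in $n$ rounds, and let $n_*$ be the first $n\ge1$ with $V_n\ge0$. Then $V_{n_*\wedge n}\le\gamma$, while under $Q$ the increments of $V$ have mean at least $\gamma-\gamma^2$. Wald's identity gives $\ex_Qn_*\le1/(1-\gamma)$. Applied to the durations of the rounds, it then bounds the mean duration by $t/(1-\gamma)$. The race ends no later than the acceptance of the target, or by the deadline if the target is rejected. So
\[
\RT_1\le\frac t{1-\gamma}+2\gamma\eps\,c_\gamma t\log(1/\eps)\le(1+O(\gamma))t.
\]

\emph{Time without a target.} Let $A'(s)=1-(1-a(s,\beta'))^M$, a nonincreasing function. The race is over by time $s_j$ if the $j$th test rejects every item, so $P_0(\tau>s_j)\le A'(s_j)$. Hence
\begin{equation}
\RT_0\le\gamma t+\int_0^{3t}A'(s)\,ds+A'(3t)\,c_\gamma t\log(1/\eps). \label{eq:rt0}
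\end{equation}
By Markov's inequality, the original probe confirms a target by time $(1+2\gamma)t$ with probability at least $2\gamma/(1+2\gamma)-\gamma^2/2\ge\gamma$. Thus $a((1+2\gamma)t,1-\gamma)\le2\eps/M$. Since $(2+\gamma)(1+2\gamma)\le2+6\gamma<3$, inequality~\eqref{eq:ex2} with $c=m/\gamma$ yields
\[
A'(s)\le2\eps^{\gamma/3}\qquad\text{for }s\ge(2+6\gamma)t.
\]
For $\eps$ small, \eqref{eq:rt0} is therefore at most $\int_0^{2t}A'(s)\,ds+O(\gamma)t$. By~\eqref{eq:ex1}, $A'((1+\gamma)s)\le(1+\gamma)A(s)$. So the last integral is at most $(1+\gamma)^2B(2t)\le B(2t)+O(\gamma)t$.
\end{proof}

\subsection{The optimal trade-off}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Take $\gamma$ to be a small multiple of $\delta$, and then $C$ large in terms of $\gamma$.

(a) The bound on $\RT_0$ is Lemma~\ref{lem:absent} with $u=2T_+$. For $\RT_1$, take the probe of Lemma~\ref{lem:probe}. A change of measure gives
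\[
Q\big(\text{confirm},\ Z(\sigma)<\log(\gamma M/\eps)\big)\le\frac{\gamma M}\eps\cdot\frac{2\eps}M=2\gamma.
\]
By~\eqref{eq:early} with $N=M/(C\eps)$ and $u=\gamma C$, the probability that $Z$ reaches $\log(\gamma M/\eps)$ by time $T_-/(1+\gamma)$ is at most $(\gamma C)^{-\gamma}\le\gamma$. Hence
\[
\RT_1=\ex_Q\sigma\ge(1-3\gamma-7\sqrt\eps)\,\frac{T_-}{1+\gamma}\ge(1-\delta)T_-.
\]

(b) Use the probe that stops at $t=(1+\gamma)T_+$ and confirms when $Z(t)\ge\log(M/\eps)$. It confirms a distractor with probability at most $\eps/M$. By~\eqref{eq:late} it fails on a target with probability at most $C^{-\gamma/2}\le\gamma^2/2$. Apply Lemma~\ref{lem:build} with $\alpha=\eps$, and note that $B(2t)\le B(2T_+)+2\gamma T_+$.
\end{proof}

\begin{proof}[Proof of Equation~\ref{eq:homo}]
For homogeneous distractors, $K(t)=\Delta^2t/2$ and $a(t,\eps)=\Phi(z-\Delta\sqrt t)$, where $z=\Phi^{-1}(1-\eps)\sim\sqrt{2\log(1/\eps)}$. Thus $T_\pm\sim2\Delta^{-2}\log(M/\eps)$. Also
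\[
B(2T_+)=\ex\min\Big\{2T_+,\ \Delta^{-2}\big(z+\max_{l\le M}G_l\big)_+^2\Big\}
\]
for independent standard normals $G_l$. The variables $\max_{l\le M}G_l-\sqrt{2\log M}$ are tight, and $(\sqrt v+\sqrt w)^2\le2(v+w)$. So $B(2T_+)$ is asymptotic to the second expression in~\eqref{eq:homo}. Apply Theorem~\ref{thm:law} and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:race}]
Let $t=\RT_1$, which is positive because $\ER<1/2$. For $\eps$ small, the probe of Lemma~\ref{lem:probe} meets the conditions of Lemma~\ref{lem:build}. The resulting race has $\ER'\le(1+O(\gamma))\eps$, $\RT_1'\le(1+O(\gamma))t$ and
\begin{equation}
\RT_0'\le B(2t)+O(\gamma)t. \label{eq:finer}
\end{equation}
By Lemma~\ref{lem:absent}, $B(2t)\le\min\{2t,\RT_0+8\gamma t\}$. This proves~\eqref{eq:race}. The same probe confirms a distractor with probability at most $2\eps/M=2\eps'/M'$. Lemma~\ref{lem:build} with $M'$, $\eps'$ and $\alpha=2\eps'$ gives the last statement.

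For sharpness take homogeneous distractors and $M=\lceil1/\eps\rceil$. By~\eqref{eq:homo}, $\RT_1\sim4\Delta^{-2}\log(1/\eps)$ is attainable with $\ER\le\eps$. On the other hand, $\ER\le2\eps$ forces $\RT_0\ge(8-o(1))\Delta^{-2}\log(1/\eps)$.
\end{proof}

\begin{proof}[Proof of Extension~\ref{ext:finite}]
Conditioned on any one pair, a strategy with $\ER\le\eps$ has error rate at most $\eps/\pi$ and target-present time at most $\RT_1/\pi$. Theorem~\ref{thm:law}(a) gives the lower bound.

For the upper bound, run in parallel the race of Theorem~\ref{thm:law}(b) for each of the at most $1/\pi$ pairs $(\theta,\phi)$, with $\delta=1/2$ and error rate $\pi\eps/2$. Report target-present once, for some $\theta$, all races $(\theta,\cdot)$ have reported present. Report target-absent once, for every $\theta$, some race $(\theta,\cdot)$ has reported absent. Exactly one of these conditions holds when all races have ended.

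Suppose the target is absent and the mixture is $\phi$. With probability at least $1-\eps$, all races $(\cdot,\phi)$ report absent, and the correct answer is given by the time they end. Suppose the target is $\theta$. By Lemma~\ref{lem:build}(i), with probability at least $1-\eps$ the local rules of all races $(\theta,\cdot)$ accept it. The correct answer is then given by the time they do, whatever the distractors. In both cases the sum of the relevant mean times is at most $CT^{\max}(CM/\eps)$. By the deadline in Lemma~\ref{lem:build}(ii), the exceptional events add at most $C\eps\log(1/\eps)\,T^{\max}(CM/\eps)$.
\end{proof}

\subsection{Classification of set-size laws}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
(a) Take $\gamma$ small in terms of $\delta$ and $\eps$, and then $C$ large.

For the upper bound, view the display for time $s=(1+\gamma)T(CM)$, and report target-present if some $Z_l(s)\ge\log(M/\gamma)$. The false alarm rate is at most $\gamma$. By~\eqref{eq:late} the miss rate is at most $(\gamma C)^{-\gamma/2}\le\gamma$. With probability $2(\eps-\gamma)$, replace this strategy by an immediate fair guess. The result has $\ER\le\eps$ and $\RT=(1-2\eps+2\gamma)s$.

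For the lower bound we may assume $M>C$. Put $s=T(M/C)/(1+\gamma)$. By~\eqref{eq:early},
\[
v:=Q(x(s)>\gamma^2)\le(\gamma^2C)^{-\gamma}\le\gamma.
\]
Under $P_0$, the terms $x_l(s)>\gamma^2$ have a sum of mean $v$. The other terms have a sum of mean $1-v$ and variance at most $\gamma^2$. Thus $\ex_0|e^{S(s)}-1|\le3\gamma$, and $P_0$ and $P_1$ differ by at most $2\gamma$ on events up to time $s$. For $i=0,1$ this gives
\[
2\eps\ge P_0(\tau\le s,D=1)+P_1(\tau\le s,D=0)\ge P_i(\tau\le s)-2\gamma.
\]
Hence $\RT\ge(1-2\eps-2\gamma)s$.

(b) The function $\Lambda$ is continuous, strictly increasing and unbounded, with $\Lambda(0)=0$. It is concave by H\"older's inequality. So $\Lambda^{-1}\in\mathcal H$. By~\eqref{eq:sandwich} with $\gamma=1/2$, for $N\ge e^d$,
\begin{equation}
\tfrac23\,\Lambda^{-1}(\log N-d)\le T(N)\le2\,\Lambda^{-1}(\log N+d). \label{eq:TL}
\end{equation}
Together with (a), this shows that $\RT^*$ is comparable to $\Lambda^{-1}(\log M)$.

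Conversely, let $h\in\mathcal H$. Its inverse $\ell$ is concave, continuous and unbounded, with $\ell(0)=0$. For $s\ge0$ put
\[
I(s)=\sup_{t\ge0}\{\ell(t)-st\}\in[0,\infty].
\]
This function is nonincreasing and lower semicontinuous, hence right-continuous. It satisfies $I(0)=\infty$ and $I(s)\to0$ as $s\to\infty$. So we can choose $\phi$ on $(0,\infty)$ such that $\theta^2/2$ has distribution function $e^{-I}$.

If $s$ is a supergradient of $\ell$ at $t>0$, then $e^{-\Lambda(t)}\ge e^{-ts-I(s)}=e^{-\ell(t)}$. On the other hand, $I(s)\ge\ell(t/2)-st/2$ for all $s$, so
\[
e^{-\Lambda(t)}=\int_0^\infty te^{-ts-I(s)}\,ds\le2e^{-\ell(t/2)}.
\]
Therefore $h(u)\le\Lambda^{-1}(u)\le2h(u+\log2)$, and $\RT^*$ is comparable to $h(\log M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(a)]
Since $T$ is monotone, the hypothesis gives $T(CM)\sim T(M/C)\sim T(M)$ for every $C$. Apply Theorem~\ref{thm:class}(a). If the support lies at distance $\Delta>0$, then $\Lambda(t)/t\to\Delta^2/2$. By~\eqref{eq:sandwich} the same holds for $K(t)/t$, so $T(N)\sim2\Delta^{-2}\log N$.
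\end{proof}

\subsection{The Poisson limit}\label{me:poisson}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(b)]
\emph{Rescaling.} Let $r=(\phi_0M)^{-1/d}$. Measure features in units of $r$ and time in units of $r^{-2}$, which preserves the form of the input. The rescaled distractor density $\phi_M$ satisfies $M\phi_M\to1$ uniformly on bounded sets. Put $\rho_M(\eps)=r^2\RT^*(M,\eps)$.

We have $e^{-\Lambda(t)}\sim\phi_0(2\pi/t)^{d/2}$. By~\eqref{eq:TL}, $T(N)$ is of order $(\phi_0N)^{2/d}$. Theorem~\ref{thm:class}(a) shows that $\rho_M(\eps)$ stays away from zero and infinity for large $M$. Theorem~\ref{thm:law} shows that its limit points are of order $\eps^{-2/d}$ for small $\eps$. It remains to prove convergence to a limit that does not depend on $\phi$.

\emph{The limit.} In the task $\Pi_R$, the distractor features are the points of a Poisson process of unit intensity on the ball $\{|\theta|\le R\}$. On target-present trials one target is added. The items are shown in random order. Let $\kappa^R(\eps)$ be the least RT at $\ER\le\eps$ in this task, and define
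\[
\kappa_d(\eps)=\sup_R\kappa^R(\eps).
\]
Each $\kappa^R$ is convex, because strategies can be mixed by a coin toss. So $\kappa_d$ is convex.

We use one perturbation estimate. Suppose that, under each hypothesis, the feature lists of two tasks are within $\eta^2$ in total variation. Take a strategy for one task with error rate $\eps$ and mean time $\rho$, and cut it off at time $2\rho/\eta$. By Markov's inequality, its performance in the other task satisfies
\begin{equation}
\ER\le\eps+2\eta,\qquad\RT\le(1+2\eta)\rho. \label{eq:perturb}
\end{equation}

\emph{Lower bound.} Given a display of $\Pi_R$ with $n\le M$ items, add $M-n$ simulated distractors drawn from $\phi_M$ conditioned on $|\theta|>R$, and shuffle. In the $M$-item task, the number of distractors in the ball converges to the Poisson law of $\Pi_R$, and their conditional density converges uniformly to the uniform density. So, under each hypothesis, the total variation distance between the padded display and the $M$-item display tends to zero. By~\eqref{eq:perturb}, $\kappa^R(\eps')\le\liminf_M\rho_M(\eps)$ for all $\eps'>\eps$ and all $R$. Thus $\kappa_d$ is finite on $(0,1/2)$. Being convex, it is continuous there, and
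\[
\kappa_d(\eps)\le\liminf_M\rho_M(\eps).
\]

\emph{Upper bound.} Fix $0<\eta<\eps/4$. In the $M$-item task, observe until time $\eta$ and keep the items with $|X_l(\eta)|\le b$. Choose $b$ so that a target is kept with probability at least $1-\eta^2$. An item with feature $\theta$ is kept with a probability $q(\theta)\le1$, which has Gaussian decay and does not depend on $M$.

We claim that $M\phi_Mq\to q$ in $L^1$. For some fixed $r_0>0$ we have $M\phi_M\le2$ on $\{|\theta|\le r_0/r\}$, so dominated convergence applies there. The remaining region contributes at most $M\sup_{|\theta|>r_0/r}q(\theta)$ to $\int M\phi_Mq$. This tends to zero because $1/r$ grows like a power of $M$. The claim follows. Consequently, under either hypothesis, the kept distractors converge in total variation to a Poisson process of intensity $q$.

Choose $R$ with $\int_{|\theta|>R}q\le\eta^2$. Add simulated distractors from a Poisson process of intensity $1-q$ on the ball, and shuffle. For large $M$, the resulting feature list is within $3\eta^2\le(2\eta)^2$ of that of $\Pi_R$ under each hypothesis. Given the features, the increments of the input after time $\eta$ are independent of the selection. We may therefore run any strategy for $\Pi_R$ on them. By~\eqref{eq:perturb},
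\[
\limsup_M\rho_M(\eps)\le\eta+(1+4\eta)\,\kappa_d(\eps-4\eta).
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\subsection{The ratio of response times}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
Here constants may depend on $\phi$. Theorem~\ref{thm:law} and the doubling condition give $\RT^*(M,\eps/2)\le c\,\RT^*(M,\eps)$ for all $M$ and all small $\eps$. Since $\RT^*$ is convex in $\eps$,
\[
\RT^*\big(M,(1+\delta)\eps\big)\ge(1-2c\delta)\,\RT^*(M,\eps).
\]
Fix a small $\delta$, and apply Theorem~\ref{thm:race} to one of the given strategies. For small $\eps$, the displayed inequality shows that the resulting race has $\RT'\ge(1-O(\delta))\RT$. Since $\RT_1'\le(1+\delta)\RT_1$, this implies $\RT_0\le\RT_0'+O(\delta)(\RT_0+\RT_1)$. Now use~\eqref{eq:finer} and $B(u)\le u$, and let $\delta\to0$. We obtain
\[
\RT_0\le B(2\RT_1)+o(\RT_1)\le(2+o(1))\RT_1.
\]

Suppose now that $T(N)$ is of order $N^\nu$. By~\eqref{eq:roc} with $N=M\eps^{-3/4}$, we have $A(3T(N))\le\eps^{1/4}$. Hence
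\[
B(2\RT_1)\le3T(M\eps^{-3/4})+2\eps^{1/4}\RT_1.
\]
By Theorem~\ref{thm:law}(a), $\RT_1$ is at least a constant times $(M/\eps)^\nu$. So the right side is $o(\RT_1)$.
\end{proof}

\end{document}
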